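# Relating the Residuals of Markov Equivalent DAGs via Clique Dendrograms

Claude

*Autonomous unpublished manuscript*

## Abstract

Squires et al. (2020) split a causal DAG into *residuals*, parts that interventions must orient separately. Markov equivalent DAGs can have very different residuals, and we ask what these decompositions have in common. We show that, in each chain component, all of them arise by deleting edges from one tree, which has as many nodes as there are variables and is computable in linear time. The same holds for the chain components left by any experiments. The DAGs of the class correspond exactly to the labelings of this tree that obey one constraint per edge.

The tree gives universal lower and upper bounds on the number of single-node interventions that improve the best published bounds by up to a factor of two. We also prove that the decompositions glue into a CAT(0) polyhedral complex, in which every distribution has a central cell containing an optimal estimate of the DAG. Finally, we count in polynomial time the DAGs that an arbitrary passive design identifies.

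## 1 Introduction

Without latent confounding, observational data determine a causal DAG up to its Markov equivalence class (MEC). Experiments must orient the remaining edges. They are planned before the DAG is known, so it matters which features of the orientation problem are shared by the whole class.

Squires et al. (2020) studied $m(D)$, the smallest number of single-node interventions that orient a DAG $D$. They used directed clique trees to decompose $D$ into residuals, and deduced a lower bound on $m(D)$ valid throughout the MEC. The decomposition itself depends on $D$. Even the number of residuals varies: a star on $n$ vertices has one residual when oriented from its center, and $n-1$ when oriented from a leaf. In this work we ask *how the residual decompositions of equivalent DAGs are related*.

**Universal tree.** In a connected DAG without v-structures, link each variable to its closest ancestor that has fewer parents. We prove that the resulting rooted tree is the same for every DAG in the MEC, and that only the placement of the variables changes. Residuals are subtrees of this tree, experiments delete its edges, and its consistent labelings parametrize the MEC (Theorem 1). It yields the best possible bounds on $m(D)$ in terms of the sizes of the cliques and separators in a clique tree (Theorem 2).

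**Geometry.** Reordering variables along paths inside the residuals sweeps out products of permutohedra. These fit together into a simply connected complex of nonpositive curvature (Theorem 3). The central node of a tree then has an analogue in every MEC, which reduces optimal estimation of the DAG to independent ranking problems (Theorem 4).

**Passive designs.** For any list of experiments, of any sizes, we compute the exact probability that it identifies a uniformly random member of the MEC (Theorem 5).

## 2 Preliminaries

**Moral DAGs.** Throughout, $G$ is a connected chordal graph with $n$ vertices, $r$ maximal cliques and clique number $\omega$. Its MEC $\mathcal M$ consists of the acyclic orientations in which every parent set is a clique. These are the *moral DAGs* on $G$. Any ordering of any clique begins a topological order of some member of $\mathcal M$, by maximum cardinality search (Tarjan and Yannakakis, 1984). The *family* of $v$ is $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$.

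**Interventions.** An intervention is a vertex set, and it *cuts* the edges with exactly one end in it. We assume noiseless interventions and a known MEC. For a list $\mathcal I$ of interventions, we call the interventional class $[D]_{\mathcal I}$ an *outcome* and write $\mathcal E_{\mathcal I}(D)$ for its essential graph.

**Lemma 1** (Hauser and Bühlmann, 2012). *The outcome $[D]_{\mathcal I}$ consists of the DAGs equivalent to $D$ that agree with $D$ on every cut edge. The graph $\mathcal E_{\mathcal I}(D)$ is a chain graph with chordal chain components, and the vertices of a component have the same parents outside it. The members of $[D]_{\mathcal I}$ are obtained by orienting the components independently, without cycles or v-structures.*

A general MEC is therefore a product over its chain components. Our results apply to each factor: the trees form a forest, the bounds add, and the complexes and generating polynomials multiply.

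**Covered edges.** An edge $u\to w$ is *covered* if $\mathrm{pa}(w)=\mathrm{fa}(u)$. At most one covered edge enters each vertex, so these edges form a forest.

**Lemma 2.** *(a) (Chickering, 1995) Reversing an edge gives an equivalent DAG iff the edge is covered. Two equivalent DAGs are joined by a sequence of covered edge reversals that reverses each edge on which they differ once, and no other edge.*

*(b) (Choo et al., 2022) A list of interventions fully orients $D$ iff it cuts every covered edge of $D$.*

By König's theorem, $m(D)$ is thus the maximum size of a matching of covered edges.

## 3 A universal tree for the residuals

In this section we construct the common tree and derive bounds from it. All proofs are in the Appendix.

A *directed clique tree* (DCT) of $D$ is a clique tree in which the edge $P-C$ has an arrowhead at $C$ when $P\cap C$ precedes $C\setminus P$ in $D$. Suppose each bidirected component has at most one incoming edge. The *residual* of a component then consists of its variables that do not occur in its parent component (Squires et al., 2020).

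**Definition 1.** A DCT is *tight* if it can be rooted so that, for each clique $C$ with parent $P$, the edge has an arrowhead at $C$ and $P$ is the highest clique containing $P\cap C$.

**Proposition 1.** *Every moral DAG has a tight DCT. The residuals of any tight DCT are the components of the forest of covered edges.*

**Remark on tightness.** Some such condition is needed for the residuals to be separately orientable. Let $G_0$ have maximal cliques $uab$, $ubc$, $uw$, and orient it by the order $u,a,b,c,w$. The DCT $uab\to ubc\leftrightarrow uw$ has residuals $\{u,a,b\}$ and $\{c,w\}$. Intervening on $a$ orients both, but leaves $u-w$ undirected. From now on, residuals are those of a tight DCT.

**Definition 2.** Two $k$-cliques are *linked* if their union is a clique. A *block* of level $k$ is a class of $k$-cliques under the transitive closure of this relation, and $[A]$ is the block of $A$. For $|A|\ge2$ and $v\in A$, we call $[A]$ a *subblock* of $[A\setminus\{v\}]$. The *clique dendrogram* $\Lambda(G)$ joins each block to its subblocks.

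The $(k-1)$-subsets of linked $k$-cliques are linked, so each block of level $k\ge2$ is a subblock of exactly one block. Since $G$ is connected, there is one block of level 1. Hence $\Lambda=\Lambda(G)$ is a rooted tree. Its leaves are the maximal cliques.

A member $A$ of a block $X$ *touches* a subblock $Y$ if $A$ is contained in a member of $Y$. Let $H_X$ be the bipartite graph of this relation, between the members and the subblocks of $X$.

**Lemma 3.** *Every $H_X$ is a tree.*

For a subblock $Y$ and any other node $c$ of $H_X$, the *gate* $g_Y(c)$ is the neighbor of $Y$ on the path to $c$. It is a clique in $X$.

**Theorem 1.** *The following hold for every $D\in\mathcal M$.*

*(a) The map $v\mapsto[\mathrm{fa}(v)]$ is a bijection from the variables to the nodes of $\Lambda$. Write $v_X$ for the variable placed at $X$. The variable placed directly above $w$ is the closest ancestor of $w$ with fewer parents.*

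*(b) The covered edges are exactly the edges $v_X\to v_Y$ such that $\mathrm{fa}(v_X)$ touches $Y$. Thus the residuals arise by deleting edges of $\Lambda$, with every internal node keeping a downward edge. Reversing a covered edge swaps the two variables and moves no others.*

*(c) For every $\mathcal I$, each chain component of $\mathcal E_{\mathcal I}(D)$ occupies a subtree of $\Lambda$, which is a copy of its own dendrogram.*

*(d) Setting $A_X=\mathrm{fa}(v_X)$ gives a bijection from $\mathcal M$ to the labelings $(A_X\in X)_{X\in\Lambda}$ that satisfy*
$$g_Y(A_X)\subset A_Y\quad\text{for every subblock $Y$ of every block $X$.}$$

In $G_0$, the root has two subblocks: the leaf $uw$, and a block $X$ containing the other five edges. Below $X$ are the leaves $uab$ and $ubc$. The order $u,a,b,c,w$ deletes the edge from $X$ to $ubc$, giving residuals $\{u,a,b,w\}$ and $\{c\}$. The order $w,u,b,a,c$ deletes the edge above $X$, giving $\{w,u\}$ and $\{a,b,c\}$.

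Let $\Lambda^\circ$ be the tree on the $n-r$ internal nodes of $\Lambda$. Write $\alpha$ for the independence number and $\nu$ for the matching number.

**Theorem 2.** *Every $D\in\mathcal M$ satisfies*
$$\alpha(\Lambda^\circ)\le m(D)\le\nu(\Lambda),$$
*and both bounds are computable in linear time. For every clique tree of $G$, some chordal graph with the same clique tree, clique sizes and separator sizes has an MEC in which both values are attained.*

The best published bounds are $\lceil (n-r)/2\rceil\le m(D)\le n-r$ (Porwal et al., 2022). Theorem 2 implies them, because $\Lambda^\circ$ is bipartite and its nodes cover the edges of $\Lambda$. Each end can improve by a factor approaching two:

- For $k$ triangles glued at cut vertices, the lower bound rises from $\lceil(k+1)/2\rceil$ to the exact value $k$.
- For a $k$-clique with a pendant edge at each vertex, the upper bound falls from $k-1$ to $\lceil k/2\rceil$.

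## 4 A nonpositively curved complex based on DCTs

We now describe how the different decompositions meet.

**Definition 3.** Let $J$ be a set of covered edges of $D$ with distinct tails, so that $J$ is a disjoint union of directed paths. The *cell* $\sigma(D,J)$ consists of the DAGs obtained by arbitrarily reordering the variables within each path.

The in-degree vectors of these DAGs are the vertices of a product of permutohedra in $\mathbb R^n$. We identify the cell with this Euclidean polytope. When $J$ is maximal, its paths are the sets $C\setminus P$ of a tight DCT, with $P=\emptyset$ at the root (Appendix B). A geodesic space is *CAT(0)* if its triangles are at least as thin as Euclidean triangles with the same side lengths.

**Theorem 3.** *Gluing the cells along their common faces gives a CAT(0) polyhedral complex. Its vertices are the DAGs in $\mathcal M$, its edges are the covered edge reversals, and all its maximal cells have dimension $n-r$.*

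Chickering's theorem shows that this complex is connected. Theorem 3 shows that it is contractible and has unique geodesics. In particular, any two reversal sequences between the same DAGs differ only by cancellations and by moves across squares and hexagons. For $G_0$, the 13 DAGs form a disc made of two squares and two hexagons around a common vertex.

When $G$ is a tree, the complex is $G$ itself. Two useful properties of trees extend to the general case. The first says that contradictory experimental reports always contain a contradictory pair.

**Proposition 2.** *Outcomes in $\mathcal M$ that intersect pairwise have a common member. They may come from different lists of interventions, of any sizes.*

The second concerns central nodes, on which the policies of Greenewald et al. (2019) and Squires et al. (2020) rest. Let $\mu$ be a distribution on $\mathcal M$, such as a posterior. The *risk* of $D$ is the expected number of edges on which it differs from a DAG drawn from $\mu$.

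Call $\mu$ *generic* if no event has probability exactly $1/2$. The label $A_X$ of a random DAG is a random node of $H_X$. For generic $\mu$, this tree has a unique *central node* $c_X$, at which every branch has probability less than $1/2$.

**Theorem 4.** *For generic $\mu$, the nodes $c_X$ determine one cell that contains every DAG whose risk cannot be lowered by a covered edge reversal.*

*For any $\mu$ given as a list of DAGs with integer weights, a DAG of minimum risk can be found in time $2^\omega$ times a polynomial. For each fixed $\varepsilon>0$, a $(1+\varepsilon)$-approximation can be found in polynomial time.*

The algorithm first locates the cell, then ranks the variables within each of its paths. Exact minimization is NP-hard already when $G$ is complete, where it is Kemeny rank aggregation (Bartholdi et al., 1989).

## 5 Exact evaluation of passive designs

By Theorem 1(c), a design $\mathcal I$ leaves a subforest of $\Lambda$. Let $d_{\mathcal I}(D)$ be the number of internal nodes of this forest. It is zero exactly when $\mathcal I$ identifies $D$. By Lemma 2(b) and Theorem 2, the smallest number of further single-node interventions that complete the orientation lies between $d_{\mathcal I}(D)/2$ and $d_{\mathcal I}(D)$.

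**Theorem 5.** *Given $G$ and any list $\mathcal I$ of interventions, the polynomial $\sum_{D\in\mathcal M}z^{d_{\mathcal I}(D)}$ can be computed in polynomial time.*

For example, intervening on $u$ in $G_0$ gives $3+10z$, so this experiment identifies 3 of the 13 DAGs. The theorem also decides whether any DAG in the class is identifiable when only a given set of variables can be manipulated: apply it to the list of all permitted single-node interventions.

## 6 Related Work

Squires et al. (2020) introduced universal lower bounds and proved $m(D)\ge\lfloor\omega/2\rfloor$. Porwal et al. (2022) improved this by partitioning each DAG into $r$ paths of covered edges. Our tight DCTs use such paths, through the supernode construction described by Vandenberghe and Andersen (2015). Choo et al. (2023) showed that $m$ varies by at most a factor of two within an MEC, and that this factor is attained. Choo and Shiragur (2023) work with the Hasse diagram of a moral DAG, a rooted tree whose shape varies over the class. Chickering (1995) proved that the multiset of in-degrees is invariant. In our terms, that multiset records the level sizes of $\Lambda$.

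The undirected objects in Section 3 are not new. Blocks correspond to the $k$-connected components that Wormald (1985) and Castellví et al. (2024) use to count chordal graphs, and the latter use a form of the trees $H_X$. Our contribution is their relation to orientations and interventions. For the special case of $k$-trees, Engel and Schmid (2026) parametrize the orientations by ordered $k$-cliques.

Bernstein and Tetali (2017) describe the graph of reversals as a gluing of products of permutohedra, in order to study its mixing time. Our curvature proof follows the proof for Coxeter groups (Moussong, 1988; Davis, 2008). The projection arguments in Appendix E come from the theory of gated sets (Goldman and Witzgall, 1970; Dress and Scharlau, 1987).

Passive designs have been evaluated by sampling or by enumerating outcomes (Ghassami et al., 2018; AhmadiTeshnizi et al., 2020). Wienöbst et al. (2023) count an MEC in polynomial time, and we borrow their device of subtracting orderings with a forbidden prefix.

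## 7 Discussion

The residuals of a DAG are unknown before experimentation, but the tree from which they are cut is known. This tree parametrizes the class, sharpens the universal bounds, and supports exact calculations over exponentially many DAGs.

Theorem 2 is optimal given the sizes in a clique tree, but a particular graph need not attain its bounds. We have not given a new adaptive policy. All results assume causal sufficiency, a correct essential graph and noiseless experiments. We do not know whether classes of graphs with latent variables have a similar tree.

# Supplementary material

## A Proofs of Lemma 3 and Theorem 1

For a non-source $v$, let $p(v)$ be its last parent. Since $\mathrm{pa}(v)$ is a clique, $\mathrm{pa}(v)\subseteq\mathrm{fa}(p(v))$. By induction, the ancestors of $v$ are $p(v),p^2(v),\dots$. Adjacent vertices therefore descend from the same source, and $D$ has only one source.

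**Growing the blocks.** Insert the vertices in a topological order of $D$. Suppose $v$ is inserted, with $P=\mathrm{pa}(v)$ and $j=|P|$. The new cliques are the subsets of $\mathrm{fa}(v)$ containing $v$, and they are linked only to subsets of $\mathrm{fa}(v)$.

For $k\le j$, the $k$-subsets of $P$ already lie in one block $X$, and the new $k$-cliques join it. At level $j+1$, one new block $Y=\{\mathrm{fa}(v)\}$ appears. Blocks never merge, so each vertex creates exactly one block. This proves the bijection in (a).

The graph $H_Y$ starts as the single node $\mathrm{fa}(v)$. At level $k\le j$, the graph $H_X$ changes as follows.

- If $k<j$, each new $k$-clique touches only the block of the $(k+1)$-subsets of $P$. The $k$-subsets of $P$ touched this block already.
- If $k=j$, the new node $Y$ is attached to $P$, and the new $j$-cliques are attached to $Y$.

So each $H_X$ grows from $\mathrm{fa}(v_X)$ by adding leaves. This proves Lemma 3, and shows that
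$$\mathrm{pa}(v_Y)=g_Y(\mathrm{fa}(v_X))\tag{1}$$
for every subblock $Y$ of $X$.

**Part (a).** Let $k=|\mathrm{pa}(w)|\ge1$. The block above $w$ is $[\mathrm{pa}(w)]$. If $|\mathrm{pa}(x)|\ge k$, the $k$-subsets of $\mathrm{fa}(x)$ and of $\mathrm{fa}(p(x))$ lie in one block, since both families contain $\mathrm{pa}(x)$. Follow $p$ from $w$ to the first $x$ with fewer than $k$ parents. Its family contains the preceding vertex's parent set, so it has exactly $k$ elements and belongs to $[\mathrm{pa}(w)]$.

**Part (b).** If $\mathrm{pa}(w)=\mathrm{fa}(u)$, then $\mathrm{fa}(u)$ touches $[\mathrm{fa}(w)]$. The converse follows from (1). If $X$ is internal, then $\mathrm{fa}(v_X)$ has a neighbor in the tree $H_X$, so $X$ keeps a downward edge. Proposition 1, whose proof uses only these facts and (a), translates this into the statement on residuals.

After reversing $u\to w$, the new family of $u$ is the old family of $w$. The new family of $w$ is linked to the old family of $u$. No other family changes.

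**Part (c).** Let $K$ be a chain component and $Q$ the clique of its outside parents. The map $[A]\mapsto[A\cup Q]$ from $\Lambda(K)$ to $\Lambda(G)$ is well defined and preserves the subblock relation. It sends the position of $v$ under $D[K]$ to its position under $D$. By (a), it is injective and its image is the set of nodes occupied by $K$.

**Part (d).** By (1), each DAG gives a valid labeling, and the labeling determines every $v_Y$ and its parents. It remains to realize an arbitrary valid labeling.

Fix a DAG $D$ and a block $Y$ of level $k$. Put $S=\mathrm{pa}(v_Y)$, and let $U$ be the set of variables placed at or below $Y$. By (a), these are $v_Y$ and some of its descendants. We claim that
$$\bigcup_{A\in Y}A=S\cup U,\qquad \mathrm{fa}(v)\subseteq S\cup U\ \text{ for } v\in U.\tag{2}$$
For $v\in U$, all $k$-subsets of $\mathrm{fa}(v)$ lie in $Y$, so the union contains $\mathrm{fa}(v)$. Conversely, during the growth process the union starts as $\mathrm{fa}(v_Y)$. It gains a vertex $v$ only when subsets of $\mathrm{fa}(v)$ join $Y$, and then $v\in U$. This proves (2).

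Start with a DAG having the prescribed source, and correct the labels from the top down. When $Y$ is reached, (1), (2) and validity show that its prescribed label is $S\cup\{w\}$ with $w\in U$. Choose a moral orientation of $G[S\cup U]$ beginning with $S$, in its current order, followed by $w$. Use it to replace the parent sets of the vertices in $U$.

Both before and after the change, the edges with heads in $U$ are exactly the edges of $G[S\cup U]$ not inside $S$. So we obtain an orientation of $G$ whose parent sets are cliques. A directed cycle can neither avoid $U$ nor stay inside it. It would therefore contain a path from $U$ to $S$ along unchanged edges, which is impossible because $S$ precedes $U$ in $D$.

The new DAG has the prescribed label at $Y$ and the same labels outside the subtree of $Y$. Continuing in this way realizes the labeling. ∎

**Computation.** Maximum cardinality search gives some $D_0\in\mathcal M$ in linear time. A depth-first traversal of the tree defined by $p$, with one stack per in-degree, then finds $\Lambda$ in linear time by (a).

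A clique $A$ lies in the family of its last vertex, so $[A]$ is the block of level $|A|$ at or above that vertex. Touching can thus be tested in polynomial time. By (1), every clique of degree at least two in $H_X$ is a parent set of $D_0$. We can therefore construct in polynomial time the subtree of $H_X$ spanned by its subblocks and any given list of its members.

## B Proof of Proposition 1

**Existence.** Choose one outgoing covered edge at every vertex that has one. By Theorem 1(a,b), this partitions the variables into paths ending at leaves of $\Lambda$. Consider a path with first vertex $w$. The family of its last vertex is a maximal clique $C$, consisting of the path and $S=\mathrm{pa}(w)$.

Order the paths by their first vertices in a topological order. Each $S$ lies in earlier paths, so $C$ meets the union of the earlier cliques exactly in $S$. For every path but the first, let $s$ be the last vertex of $S$. Then $S\subseteq\mathrm{fa}(s)$ lies in the clique $P$ belonging to the path of $s$.

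Attaching $C$ to $P$ therefore gives a clique tree. The edge has an arrowhead at $C$, and $P$ is the highest clique containing $s$. So the DCT is tight.

**Residuals.** Take any tight DCT. Let $C(v)$ be the highest clique containing $v$. Let $S_C$ be the intersection of $C$ with its parent, or $\emptyset$ at the root.

If $x\to v$, the highest clique containing both is $C(x)$ or $C(v)$. If it were not $C(v)$, we would have $v\in S_{C(x)}$ and hence $v\to x$. So $\mathrm{fa}(v)$ is the initial segment of $C(v)$ ending at $v$.

It follows that each $C\setminus S_C$ is a path of covered edges, whose first vertex $w$ has parent set $S_C$. The only possible covered edge into $w$ comes from the last vertex $s$ of $S_C$. By tightness, the parent of $C$ is $P=C(s)$. Thus $s\to w$ is covered iff $S_C$ is an initial segment of $P$, that is, iff $P\leftrightarrow C$.

The components of the covered forest are therefore the unions of the sets $C\setminus S_C$ over bidirected components. All directed DCT edges point away from the root, so each component has at most one incoming edge. By the running intersection property, these unions are the residuals. ∎

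## C Proof of Theorem 2

**Bounds.** The covered edges form a subgraph of $\Lambda$, so $m(D)\le\nu(\Lambda)$. Given an independent set of internal nodes, choose a covered downward edge at each. These edges form a matching, so $m(D)\ge\alpha(\Lambda^\circ)$. Both parameters take linear time to compute on a tree.

**An extremal graph.** Let $G^\flat$ have the nodes of $\Lambda$ as vertices, two being adjacent when one lies above the other. Its maximal cliques are the root-to-leaf paths $C^\flat$, one for each maximal clique $C$ of $G$, and $|C^\flat|=|C|$. A block $X$ lies on $C^\flat$ iff $C$ contains a member of $X$.

Let $T$ be a clique tree of $G$, and let $X$ have level $k$. Two maximal cliques containing members of $X$ are joined by a sequence of maximal cliques in which consecutive terms share a member of $X$. By the running intersection property, the cliques containing members of $X$ form a subtree of $T$ whose separators all have size at least $k$.

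Conversely, maximal cliques sharing $k$ vertices lie below the same block of level $k$. Hence $T$ is a clique tree of $G^\flat$ with the same clique and separator sizes.

**Attaining the bounds.** Orienting $G^\flat$ downward makes the covered forest equal to $\Lambda$. This attains the upper bound.

For the lower bound, take a maximum matching $M$ of $\Lambda^\circ$. Extend it to a choice of one downward edge at every internal node, which partitions $\Lambda$ into paths ending at leaves. Orient $G^\flat$ upward within each path and downward between paths.

Ordering the paths by the levels of their top nodes shows that this orientation is acyclic. Each family lies on a root-to-leaf path, so the orientation is moral. Every family contains a leaf, while the parent set of a leaf contains none. Hence no covered edge enters a leaf, and the covered forest consists exactly of the chosen paths.

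A path with $t$ nodes contains $j\le\lfloor(t-1)/2\rfloor$ edges of $M$, and contributes $\lfloor t/2\rfloor\le t-1-j$ to $m$. Summing gives $m\le n-r-|M|=\alpha(\Lambda^\circ)$, by König's theorem. ∎

## D Proof of Theorem 3

We use two published results. First, a finite, simply connected, piecewise Euclidean complex is CAT(0) if its vertex links are CAT(1) (Bridson and Haefliger, 1999, Theorem II.5.4). Second, a finite piecewise spherical simplicial complex is CAT(1) if its edges have length at least $\pi/2$ and every set of pairwise adjacent vertices spans a simplex. The latter is a case of Moussong's lemma (Davis, 2008, Appendix I).

**The complex.** Reversing an edge of $J$ changes only the parent sets of its ends, and the reordered paths still consist of covered edges. So $\sigma(D,J)\subseteq\mathcal M$, and the cell can be described from any of its vertices. Its faces through $D$ are the cells $\sigma(D,J')$ with $J'\subseteq J$, as in any product of permutohedra.

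The cell consists of all members of $\mathcal M$ that agree with $D$ on every edge whose ends are not connected in $J$. Since the covered edges form a forest,
$$\sigma(D,J_1)\cap\sigma(D,J_2)=\sigma(D,J_1\cap J_2).$$
Thus the cells form a polyhedral complex. By Theorem 1(b), every DAG has exactly $n-r$ tails of covered edges. All maximal cells therefore have dimension $n-r$.

**Links.** The simplices of the link at $D$ are the sets of covered edges with distinct tails. This is a pairwise condition.

Reversing $u\to w$ changes the in-degree vector by $e_u-e_w$. Two covered edges with distinct tails are either disjoint or consecutive, so their directions make an angle of $\pi/2$ or $2\pi/3$. Moussong's lemma shows that the link is CAT(1).

**Simple connectivity.** The complex is connected by Lemma 2(a). Take a closed edge walk based at $D_0$, and let $f(D)$ count the edges on which $D$ and $D_0$ differ. Each step changes $f$ by one. At a visit $D$ where $f$ is largest and positive, both adjacent steps reverse edges on which $D$ disagrees with $D_0$. If these edges coincide, cancel the two steps.

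Otherwise their tails differ. Indeed, covered edges $u\to w$ and $u\to w'$ have nonadjacent heads, so $D_0$ would contain the v-structure $w\to u\leftarrow w'$. The two edges therefore span a square or a hexagon.

The DAG $D$ disagrees with $D_0$ on every edge that varies in this cell. For the third edge of a hexagon's triangle, this follows from the acyclicity of $D_0$. All other vertices of the cell thus have smaller $f$, and we reroute the walk around its other side.

Each operation removes a visit at the maximum of $f$ and creates only lower ones. Repeating contracts the walk. ∎

## E Proofs of Proposition 2 and Theorem 4

For an outcome $O$ and $D\in\mathcal M$, let $\pi_O(D)$ be obtained from the essential graph of $O$ by orienting its undirected edges as in $D$. By Lemma 1, $\pi_O(D)\in O$. Wherever $\pi_O(D)$ differs from $D$, it agrees with every member of $O$.

**Proof of Proposition 2.** Suppose $D\in O'$ and $D'\in O\cap O'$. On each edge, $\pi_O(D)$ agrees with $D$ or with $D'$. These two agree on the cut edges defining $O'$, so $\pi_O(D)\in O'$. Projecting onto the outcomes one after another therefore gives a common member. ∎

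Call $D$ *stable* if no covered edge reversal lowers its risk.

**Lemma 4.** *A stable DAG belongs to every outcome $O$ with $\mu(O)>1/2$.*

*Proof.* If $D\notin O$, Lemma 2(a) gives a covered edge of $D$ on which $D$ and $\pi_O(D)$ differ. Every member of $O$ disagrees with $D$ on this edge, so reversing it lowers the risk. ∎

**Lemma 5.** *If $S$ touches $Y$, then $\{D\in\mathcal M:\mathrm{pa}(v_Y)=S\}$ is an outcome.*

*Proof.* Fix $w\notin S$ with $S\cup\{w\}\in Y$. The set is nonempty, because a topological order can begin with $S$ and then $w$. Let $W$ be the component of $G-S$ containing $w$. We show that $\mathrm{pa}(v_Y)=S$ iff all edges cut by $W$ point into $W$. Lemma 1 then applies with $\mathcal I=\{W\}$.

Suppose $\mathrm{pa}(v_Y)=S$, and let $W'$ consist of $v_Y$ and its descendants. Induction along $p$ shows that all parents of vertices in $W'$ lie in $W'\cup S$. So $W'$ is a component of $G-S$, and all its boundary edges enter it. It contains $w$ by (2), and hence equals $W$.

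Conversely, suppose all cut edges enter $W$. Then $S\subseteq\mathrm{pa}(w)$. Follow $p$ from $w$ for as long as it stays in $W$. Each vertex $x$ reached satisfies $S\subseteq\mathrm{pa}(x)$ and $S\cup\{x\}\in Y$. At the last one, $p(x)\in S$, so $\mathrm{pa}(x)\subseteq\mathrm{fa}(p(x))$ avoids $W$. Thus $\mathrm{pa}(x)=S$ and $x=v_Y$. ∎

**Proof of Theorem 4.** Let $Y\ne c_X$ be a subblock of $X$. The event $g_Y(A_X)=g_Y(c_X)$ has probability greater than $1/2$, since its complement places $A_X$ in a single branch at $c_X$. By (1) and Lemmas 4 and 5, every stable DAG satisfies all these equalities.

For a stable DAG, the path from $A_X$ to $c_X$ therefore has no subblock in its interior. So $A_X=c_X$ if $c_X$ is a clique, and $A_X$ touches $c_X$ if $c_X$ is a subblock.

Keep the edge from $X$ to $c_X$ whenever $c_X$ is a subblock. This partitions $\Lambda$ into paths, which consist of covered edges in every stable DAG. Consider one such path, with top $Y$ and bottom $Z$. Its first variable has parent set $g_Y(c_X)$, where $X$ is the block above $Y$, or $\emptyset$ if $Y$ is the root. Its last variable has family $c_Z$. The variables on the path and their outside parents thus depend only on $\mu$. Hence all stable DAGs lie in one cell.

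Given integer weights, multiply them by $2n^2$ and add one copy of any DAG. The total weight is now odd, so the distribution is generic. Its minimizers also minimize the original risk, since the added term is less than $n^2$. By Appendix A, we can find its central nodes and cell in polynomial time.

On this cell, the original risk is a nonnegative constant plus one Kemeny objective for each path. Each path has at most $\omega$ variables, so dynamic programming over subsets gives the exact algorithm. Kenyon-Mathieu and Schudy (2007) give a polynomial-time approximation scheme for minimizing the weight of backward pairs in an ordering, when the two weights of each pair are nonnegative and sum to one. Applying it to each path gives the approximation. ∎

## F Proof of Theorem 5

Color each variable by the set of interventions containing it, and write $s\sim t$ for equal colors. By Lemmas 1 and 2(a), a covered edge lies inside a chain component of $\mathcal E_{\mathcal I}(D)$ iff it is monochromatic. Within a component, an edge is covered in the induced DAG iff it is covered in $D$. Theorem 1(b,c) therefore shows that $d_{\mathcal I}(D)$ counts the tails of monochromatic covered edges.

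Call a nonempty clique *special* unless it touches exactly one subblock. Also declare $\emptyset$ special, and let it touch the root. A special clique is a maximal clique or a parent set of the fixed DAG $D_0$ of Appendix A. So there are at most $2n$ of them.

**Orderings of a set.** Give an ordering weight $z^j$, where $j$ counts its monochromatic consecutive pairs. Let $P(U;s,t)$ be the total weight of the orderings of $U$ that start at $s$ and end at $t$. Impossible endpoints give zero, and $P(\{s\};s,s)=1$. If $s\ne t$ and $U$ is monochromatic, then $P=(|U|-2)!\,z^{|U|-1}$.

In the remaining case, expand $z=1+(z-1)$. This amounts to gluing some monochromatic consecutive pairs, with weight $z-1$ each, which cuts the ordering into monochromatic lists.

For each color $\gamma$ present in $U$, suppose it occurs on $e_\gamma$ of the two endpoints and on $c_\gamma$ other elements. Let $i_\gamma$ count its lists that contain neither endpoint. Arrange the $c_\gamma$ elements in order, and split them into $e_\gamma$ possibly empty lists attached to the endpoints and $i_\gamma$ unlabeled nonempty lists. Then order all the unattached lists. This gives
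$$P(U;s,t)=\sum_{0\le i_\gamma\le c_\gamma}\Big(\sum_\gamma i_\gamma\Big)!\ \prod_\gamma (z-1)^{c_\gamma-i_\gamma}\,\frac{c_\gamma!}{i_\gamma!}\binom{c_\gamma+e_\gamma-1}{i_\gamma+e_\gamma-1}.$$
Convolution over the colors, tracking $\sum_\gamma i_\gamma$, evaluates this in polynomial time.

**Avoiding special prefixes.** For special $A\subsetneq B$, let $N(A,B;s,t)$ be the weight of those orderings of $B\setminus A$ from $s$ to $t$ in which no proper nonempty prefix extends $A$ to a special clique. Classifying the other orderings by their first such prefix gives
$$N(A,B;s,t)=P(B\setminus A;s,t)-\sum_{\substack{A\subsetneq B'\subsetneq B\\ B'\text{ special}}}\ \sum_{t',s'}N(A,B';s,t')\,z^{\mathbf 1[t'\sim s']}\,P(B\setminus B';s',t).$$

**Recursion on the dendrogram.** Let a special clique $A$ touch $Y$. Consider the valid labelings of the subtree at $Y$ with $A\subset A_Y$. Such a labeling places the variable in $A_Y\setminus A$ at $Y$, and places the lower variables according to (1). Give it a factor $z$ for every block whose label touches a subblock carrying a variable of the same color as the block's own.

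Let $h(A,Y;s)$ be the total weight of the labelings that place $s$ at $Y$. Put
$$h(A,Y)=\sum_s h(A,Y;s),\qquad h_t(A,Y)=\sum_{s\not\sim t}h(A,Y;s).$$

Starting at $Y_1=Y$, move to the unique touched subblock for as long as the current label is not special. This ends at a block $Y_\ell$ with a special label $B$. The variables along the way form an ordering counted by $N(A,B;s,t)$. The blocks $Y_1,\dots,Y_\ell$ are the path from $Y$ to $[B]$, so they depend only on $B$.

Let $Z$ be a subblock of some $Y_i$ that is off this path. Its gate is $S_Z=g_Z(Y_{i+1})$ if $i<\ell$, because the label of $Y_i$ is then a leaf of $H_{Y_i}$ adjacent to $Y_{i+1}$. If $i=\ell$, its gate is $S_Z=g_Z(B)$. In both cases $S_Z$ is special and does not depend on the ordering. The edge into $Z$ is covered iff $S_Z=B$.

Conversely, any such ordering, together with independent valid labelings of these subtrees over their gates, gives a valid labeling. Therefore
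$$h(A,Y;s)=\sum_{B,t}N(A,B;s,t)\prod_{Z:\,S_Z\ne B}h(S_Z,Z)\ \Big(z\prod_{Z:\,S_Z=B}h(B,Z)+(1-z)\prod_{Z:\,S_Z=B}h_t(B,Z)\Big),$$
where $B\supsetneq A$ ranges over the special cliques with $[B]$ at or below $Y$. The last factor charges $z$ exactly when some covered edge leaving $t$ is monochromatic.

By Theorem 1(b,d), the required polynomial is $h(\emptyset,\text{root})$. We compute $N$ in order of increasing $|B|$, and $h$ from the leaves upward. There are polynomially many states and terms. All polynomials have degree at most $n$, and their coefficients have $O(n\log n)$ bits. ∎
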